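\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hcX}{\hat{\mathcal{X}}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hX}{\hat{X}}

\begin{document}
\title{Fundamental Limits of Guessing Subject to Distortion\\ on General Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arikan and Merhav determined the exponent of the $\rho$-th moment of the number of guesses at distortion level $D$ for finite-alphabet and Gaussian memoryless sources, and left general memoryless sources open.
This paper gives single-letter non-asymptotic achievability and converse bounds for every memoryless source and every additive distortion measure on standard Borel alphabets.
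No moment, continuity or boundedness condition is imposed.
The bounds show that the Arikan-Merhav formula is correct, with an error $O((\ln n)/n)$ at blocklength $n$, whenever it is finite in a neighborhood of $(D,\rho)$.
It is also correct whenever it is infinite.
The remaining pairs $(D,\rho)$ lie on a single boundary curve, and we show that the formula can fail there.
There is no exceptional pair when the distortion is a power of a norm on a Euclidean space.
For such distortion measures and for bounded ones, the same construction proves Marton's error exponent, at its points of continuity, for every memoryless source.
For general distortion measures, Marton's formula is shown to be false.
\end{abstract}

\section{Introduction}
\subsection{Prior Work and Research Motivation}
In guessing subject to distortion, a guesser submits reproduction words one after another until one of them is within distortion $nD$ of a source word $X^n$.
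The cost is the $\rho$-th moment $\E[G(X^n)^\rho]$ of the number of guesses.
The problem extends the lossless problem of Massey \cite{Massey} and Arikan \cite{Arikan96}.
The results closest to this paper are the following.
\begin{itemize}
\item[1)] Arikan and Merhav \cite{AM} expressed the {\it asymptotic} exponent of the optimal moment through the rate-distortion function and the relative entropy.
They treated memoryless sources on {\it finite alphabets} by the method of types, and {\it Gaussian} sources with squared error by a continuous analogue of that method.
They listed general continuous-alphabet memoryless sources as an open problem.
\item[2)] Saito and Matsushima \cite{SM} gave {\it non-asymptotic} bounds in terms of a R\'enyi entropy minimized under a distortion constraint.
Their bounds are multi-letter, and the gap between them grows with the {\it alphabet size}.
\item[3)] Kuzuoka \cite{Kuzuoka} and Cohen and Merhav \cite{CM} studied strategies that draw the guesses independently at random, again on {\it finite alphabets}.
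\item[4)] The companion problem, in which the number of guesses is limited and errors are allowed, was solved by Marton \cite{Marton} for {\it finite alphabets}.
Her formula was extended to Gaussian \cite{IK} and Laplacian \cite{ZAC} sources.
Iriyama \cite{Iriyama} gave multi-letter formulas for general sources.
\end{itemize}

The rate-distortion theorem is usually carried over to general alphabets by quantizing the source, or by estimating the probability of a distortion ball around a typical source word (see, e.g., \cite{DK}).
Both methods discard a set of small probability.
A guesser cannot do so, because the moment is governed by atypical words, and a single unusual letter can make it infinite.
This leads to the following question.
\begin{itemize}
\item[($\diamondsuit$)] Are there single-letter non-asymptotic bounds that do not depend on the alphabets, and does the Arikan-Merhav formula hold for every memoryless source?
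\end{itemize}
We show that such bounds exist, and that the formula holds except possibly on the boundary of the region where it is finite.

\subsection{Contributions}
The first contribution is a pair of single-letter bounds that hold at every blocklength $n\ge2$, for every memoryless source and every additive distortion measure on standard Borel alphabets (Theorems \ref{ThAch} and \ref{ThConv}).
They perturb $D$ and $\rho$ slightly, and their constants depend on $\rho$ only.
In the achievability bound, the trade-off between the two perturbations is optimal up to a factor of $8$ (Theorem \ref{ThTight}).

The second contribution is an answer to the problem of Arikan and Merhav (Theorem \ref{ThAsym}).
Their formula holds when it is infinite, and it holds with an error $O((\ln n)/n)$ when it is finite in a neighborhood of $(D,\rho)$.
At the remaining boundary points it can fail (Theorem \ref{ThTight}).
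For powers of a norm on $\mathbb{R}^\ell$, it holds for all sources, all $D>0$ and all $\rho>0$ (Corollary \ref{CorEuclid}).
We do not determine the coefficient of $\ln n$.

The third contribution concerns guessing with errors.
We prove Marton's formula, at its points of continuity, for every memoryless source and a class of distortion measures that contains the bounded ones and the powers of a norm on $\mathbb{R}^\ell$ (Theorem \ref{ThMarton}).
Some restriction on the distortion measure is necessary here (Theorem \ref{ThMartonFail}).

The achievability results all come from Lemma \ref{LemBall}, a lower bound on the probability of a distortion ball around an {\it individual} source word.
Its proof uses no law of large numbers.
It changes a reproduction word one letter at a time until the distortion crosses the threshold.

\subsection{Organization of the Paper}
Section \ref{Setup} fixes the notation, and Section \ref{Previous} recalls the results of \cite{AM} and \cite{SM}.
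The main results are stated in Section \ref{Main} and proved in Section \ref{Proofs}.
Section \ref{Extension} treats guessing with errors.
The appendices contain a duality argument and the counterexamples.

\section{Problem Setup}\label{Setup}
The source alphabet $\cX$ and the reproduction alphabet $\hcX$ are standard Borel spaces.
A distortion measure is any measurable function $d:\cX\times\hcX\to[0,\infty]$, and $d_n(x^n,\hx^n):=\sum_{i=1}^n d(x_i,\hx_i)$.
The letters $X,X_1,X_2,\ldots$ are independent with distribution $P$.
All information quantities are in nats, and $\KL(\cdot\|\cdot)$ is the relative entropy.
For a random variable $Z\ge0$ and $\rho>0$, we write $\|Z\|_\rho:=\E[Z^\rho]^{1/\rho}$.
The symbol $C_\rho$ stands for a constant that depends only on $\rho$ and is bounded on compact subsets of $(0,\infty)$.
Its value may change from line to line.

\begin{defi}
A {\it guessing strategy} is a sequence $\hx^n(1),\hx^n(2),\ldots$ in $\hcX^n$.
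At distortion level $D$, its {\it guessing function} $G(x^n)$ is the least $j$ with $d_n(x^n,\hx^n(j))\le nD$, and $G(x^n)=\infty$ if there is no such $j$.
For $\rho>0$, let
\begin{align}
L_n(D,\rho):=\inf\frac1\rho\ln\E[G(X^n)^\rho],
\end{align}
where the infimum runs over all guessing strategies.
\end{defi}

A strategy with a finite moment succeeds with probability one, so it is $D$-admissible in the sense of \cite{AM,SM}.

\begin{defi}
For a distribution $Q$ on $\cX$, let $R(D,Q)$ be the infimum of $I(X;\hX)$ over all pairs with $X\sim Q$ and $\E[d(X,\hX)]\le D$, where $\inf\emptyset=\infty$.
The {\it Arikan-Merhav function} is
\begin{align}
R_\rho(D):=\sup_Q\Big(R(D,Q)-\frac1\rho\KL(Q\|P)\Big). \label{AMfun}
\end{align}
Here and below, $Q$ ranges over the distributions with $\KL(Q\|P)<\infty$.
\end{defi}

By (\ref{AMfun}), $R_\rho(D)$ takes values in $[0,\infty]$, is non-increasing in $D$, and is non-decreasing and left-continuous in $\rho$.
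It is jointly convex in $(D,1/\rho)$, being a supremum of convex functions.
Throughout, $D>0$ and $\rho>0$.
The case $D=0$ is included if we replace every positive value of $d$ by $\infty$, after which neither $L_n$ nor $R_\rho$ depends on $D$.

\begin{defi}[cf.\ \cite{SM}]
Let $H_\alpha$ be the R\'enyi entropy of order $\alpha\in(0,1)$.
We define $\mathbb{H}^D_\alpha(X^n)$ as the infimum of $H_\alpha(\hX^n)$ over all countably valued $\hX^n$ such that $d_n(X^n,\hX^n)\le nD$ almost surely.
\end{defi}

Some results take a stronger form when a coarse reproduction of a letter can be improved at a polynomial cost.

\begin{defi}\label{DefRef}
Let $\Delta>0$ and $\kappa\ge0$.
We call $d$ {\it $(\Delta,\kappa)$-refinable} if there is a Markov kernel $K$ from $\hcX$ to itself such that
\begin{align}
K\big(\{\hat z:d(x,\hat z)\le\Delta\}\,\big|\,\hx\big)\ge\big(2+d(x,\hx)/\Delta\big)^{-\kappa}
\quad\text{whenever } d(x,\hx)<\infty .
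\end{align}
\end{defi}

If all finite values of $d$ are at most $\Delta$, the identity kernel shows that $d$ is $(\Delta,0)$-refinable.
If $d(x,\hx)=|x-\hx|^\theta$ for a norm $|\cdot|$ on $\mathbb{R}^\ell$ and $\theta>0$, then $d$ is $(\Delta,\kappa)$-refinable for every $\Delta$, with $\kappa$ depending only on $\ell$ and $\theta$.
To see this, let $K$ add $\Delta^{1/\theta}$ times a random vector with density proportional to $(1+|z|)^{-\ell-1}$.

\section{Previous Study}\label{Previous}
\begin{theorem}[\cite{AM}]
If $\cX$ and $\hcX$ are finite, $d$ is finite, and $\min_{\hx}d(x,\hx)=0$ for every $x$, then
\begin{align}
\lim_{n\to\infty}\frac1nL_n(D,\rho)=R_\rho(D). \label{AMformula}
\end{align}
The same holds for a Gaussian source with squared error.
\end{theorem}

\begin{theorem}[\cite{SM}]\label{ThSM}
Under the same finite-alphabet assumptions,
\begin{align}
\mathbb{H}^D_{\frac1{1+\rho}}(X^n)-\ln\log_2\big(1+\min\{|\cX|^n,|\hcX|^n\}\big)\le L_n(D,\rho)\le\mathbb{H}^D_{\frac1{1+\rho}}(X^n).
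\end{align}
\end{theorem}

The cardinality term in Theorem \ref{ThSM} cannot be replaced by a constant.
Indeed, in lossless guessing with $P(i)$ proportional to $(i\ln(i+1))^{-1-\rho}$, $i\ge1$, the $\rho$-th moment is finite while $H_{1/(1+\rho)}(X)=\infty$.
Neither theorem is used in our proofs.

\section{Main Results}\label{Main}
\subsection{Non-Asymptotic Achievability and Converse Bounds}
We begin with the achievability bounds.

\begin{theorem}\label{ThAch}
For every $P$ and $d$, every $n\ge2$ and every $\eta\in[1/n,1]$,
\begin{align}
L_n\Big(\Big(1+\frac{8}{n\eta}\Big)D,\rho\Big)\le nR_\rho(D)+\frac{4R_{(1+\eta)\rho}(D)+C_\rho\ln n}{\eta}. \label{Ach1}
\end{align}
If $d$ is $(\Delta,\kappa)$-refinable and $D\le\Delta$, then also
\begin{align}
L_n\Big(D+\frac{4\Delta}{n},\rho\Big)\le nR_\rho(D)+C_{\rho,\kappa}\ln n, \label{Ach2}
\end{align}
where $C_{\rho,\kappa}$ depends only on $\rho$ and $\kappa$.
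\end{theorem}

In the converse bound, a small change in the order of the R\'enyi entropy takes the place of the cardinality term.

\begin{theorem}\label{ThConv}
For every $P$ and $d$, every $n\ge1$ and every $\eta\in(0,1]$, with $\rho_-:=\rho/(1+\eta)$,
\begin{align}
L_n(D,\rho)+\ln\frac1\eta+C_\rho\ \ge\ \mathbb{H}^D_{\frac1{1+\rho_-}}(X^n)\ \ge\ nR_{\rho_-}(D). \label{Conv}
\end{align}
\end{theorem}

\subsection{Asymptotics for a Stationary Memoryless Source}
\begin{theorem}\label{ThAsym}
Let $P$ and $d$ be arbitrary.
\begin{itemize}
\item[(i)] We have $\liminf_{n}L_n(D,\rho)/n\ge R_\rho(D)$.
In particular, (\ref{AMformula}) holds if $R_\rho(D)=\infty$.
\item[(ii)] If $R_{\rho'}(D')<\infty$ for some $D'<D$ and $\rho'>\rho$, then (\ref{AMformula}) holds, and
\begin{align}
L_n(D,\rho)=nR_\rho(D)+O(\ln n),\qquad
\mathbb{H}^D_{\frac1{1+\rho}}(X^n)=nR_\rho(D)+O(\ln n). \label{Asym}
\end{align}
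\end{itemize}
\end{theorem}

\begin{remark}
If a pair $(D,\rho)$ has $R_\rho(D)<\infty$ and is not covered by (ii), then $(D,1/\rho)$ lies on the boundary of the convex set where the Arikan-Merhav function is finite.
Hence, for every source, (\ref{AMformula}) holds outside one curve.
The order $\ln n$ in (\ref{Asym}) cannot be improved in general.
For fair bits with Hamming distortion and $0<D<1/2$, the volume of a Hamming ball gives $L_n(D,\rho)\ge nR_\rho(D)+\frac12\ln n-O(1)$.
\end{remark}

On a Euclidean space there is no exceptional curve.
Let $\lfloor X\rfloor$ be the coordinatewise integer part of $X$.

\begin{cor}\label{CorEuclid}
Let $\cX=\hcX=\mathbb{R}^\ell$ and $d(x,\hx)=|x-\hx|^\theta$, where $|\cdot|$ is a norm and $\theta>0$.
Then (\ref{AMformula}) holds for every $P$, every $D>0$ and every $\rho>0$.
The limit is finite if and only if $H_{1/(1+\rho)}(\lfloor X\rfloor)<\infty$.
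\end{cor}

In general, neither the exceptional curve nor the perturbations in (\ref{Ach1}) can be removed.

\begin{theorem}\label{ThTight}
Fix $\rho>0$.
\begin{itemize}
\item[(i)] There are a source on a countable alphabet and a finite distortion measure such that $R_\rho(D)<\infty$ and $L_n(D,\rho)=\infty$ for all $D>0$ and all $n$.
\item[(ii)] Let $n\ge2$, $D>0$, $\eta>0$ and $0\le\delta<1/(n\eta)$.
There are a source on a countable alphabet and a bounded distortion measure such that $R_{(1+\eta)\rho}(D)<\infty$ and $L_n((1+\delta)D,\rho)=\infty$.
Thus the number $8$ in (\ref{Ach1}) cannot be replaced by any number smaller than $1$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Theorem \ref{ThAch} is proved in Sec.\ \ref{PfAch} and Theorem \ref{ThConv} in Sec.\ \ref{PfConv}.
Theorem \ref{ThAsym} and Corollary \ref{CorEuclid} are proved in Sec.\ \ref{PfAsym}, and Theorem \ref{ThTight} in Appendix \ref{AppEx}.
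\end{IEEEproof}

\begin{remark}[Side information]\label{RemSI}
Suppose that the pairs $(X_i,Y_i)$ are i.i.d., that $Y_i$ takes values in a standard Borel space, and that the guesses may depend measurably on $Y^n$.
Define $R_\rho(D)$ by (\ref{AMfun}) with joint distributions $Q_{XY}$ and with $I(X;\hX|Y)$ in place of $I(X;\hX)$.
Then the relations between $L_n$ and $R_\rho$ in Theorems \ref{ThAch}--\ref{ThAsym} remain valid; see Sec.\ \ref{PfSI}.
\end{remark}

\section{Proofs of the Main Results}\label{Proofs}
\subsection{Dual Form of the Arikan-Merhav Function}
We use standard properties of mutual information on general alphabets \cite{PW}, and the Donsker-Varadhan inequality
\begin{align}
\E_Q[f]\le\KL(Q\|P)+\ln\E_P[e^f]\qquad(f\ge0). \label{DV}
\end{align}
For $s>0$ and a distribution $q$ on $\hcX$, define
\begin{align*}
\Lambda_{s,q}(x):=\int e^{-sd(x,\hx)}q(\mathrm{d}\hx),\qquad
\Phi_s(Q):=\inf_q\E_Q[-\ln\Lambda_{s,q}(X)],\qquad
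\Gamma_\rho(s):=\inf_q\ln\big\|1/\Lambda_{s,q}(X)\big\|_\rho .
\end{align*}
Mutual information is the minimum over $q$ of $\E[\KL(P_{\hX|X}\|q)]$.
Also, $-\ln\Lambda_{s,q}(x)$ is the infimum of $\KL(W\|q)+s\int d(x,\cdot)\,\mathrm{d}W$ over distributions $W$.
These facts give the classical identity \cite{Csiszar}
\begin{align}
\Phi_s(Q)=\inf_{D'\ge0}\big(R(D',Q)+sD'\big). \label{Leg}
\end{align}
Since $R(\cdot,Q)$ is convex and non-increasing, convex duality yields
\begin{align}
R(D,Q)\le\sup_{s>0}\big(\Phi_s(Q)-sD_0\big)\qquad(0<D_0<D). \label{Leg2}
\end{align}
For finite alphabets, dual expressions of the following kind go back to \cite{Blahut,AM}.

\begin{lem}\label{LemDual}
For every $s>0$,
\begin{align}
\Gamma_\rho(s)=\sup_Q\Big(\Phi_s(Q)-\frac1\rho\KL(Q\|P)\Big). \label{Dual}
\end{align}
\end{lem}

The proof is in Appendix \ref{AppDual}.
Combining (\ref{Dual}) with (\ref{Leg}) and (\ref{Leg2}), we get
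\begin{align}
\Gamma_\rho(s)&\le R_\rho(D)+sD, \label{Dual1}\\
R_\rho(D)&\le\sup_{s>0}\big(\Gamma_\rho(s)-sD_0\big)\qquad(0<D_0<D). \label{Dual2}
\end{align}

\subsection{A Bound for Individual Source Words}\label{SecBall}
Fix $n\ge2$, $T\ge D$, $A\ge0$, and distributions $q_1,q_2,\ldots$ on $\hcX$.
We use the following notation.
\begin{itemize}
\item The slopes and truncation levels are $s_k:=k/(nT)$ and $T_k:=T+A/s_k$, for $k\ge1$.
\item For a letter $x$ and a word $x^n$,
\begin{align}
\lambda_k(x):=\int_{d(x,\hx)\le T_k}e^{-s_kd(x,\hx)}q_k(\mathrm{d}\hx),\qquad
\phi_k(x^n):=e^{s_knD}\prod_{i=1}^n\lambda_k(x_i).
\end{align}
\item The distortion budget is $t:=nD+2T$, and $\mathcal{B}(x^n):=\{\hx^n:d_n(x^n,\hx^n)\le t\}$.
\end{itemize}

\begin{lem}\label{LemBall}
There is a distribution $\bar q$ on $\hcX^n$ such that, for every $x^n$ and every $m\ge1$ with $\phi_m(x^n)\ge2e^{-2m/n}$,
\begin{align}
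\bar q(\mathcal{B}(x^n))\ge\frac{e^{-A}}{60n^4}\min_{1\le k\le m}e^{k/(2n)}\phi_k(x^n). \label{Ball}
\end{align}
\end{lem}

The distribution $\bar q$ is a mixture of product distributions, a familiar device in lossy coding \cite{KZ}.
The proof combines a hybrid argument with the cyclic shift argument of \cite{Spitzer}.
As in the Shapley-Folkman lemma \cite{Starr}, the loss due to non-convexity is confined to one letter.

\begin{IEEEproof}
Let $\mathcal{J}$ be the family of cyclic intervals of $\{1,\ldots,n\}$, including the empty set and the whole set.
It has at most $n^2$ members.
For $J\in\mathcal{J}$, let $q_{k,J}$ be the product distribution with factor $q_{k+1}$ at the positions in $J$ and $q_k$ elsewhere.
Define
\begin{align*}
\bar q:=\sum_{k\ge1}\big(e^{1/(2n)}-1\big)e^{-k/(2n)}\frac1{|\mathcal{J}|}\sum_{J\in\mathcal{J}}q_{k,J}.
\end{align*}
This is a probability distribution, and for all $k$ and $J$,
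\begin{align}
\bar q\ge\frac{e^{-k/(2n)}}{2n^3}\,q_{k,J}. \label{Mix}
\end{align}

Fix $x^n$ and $m$, and write $Z(\hx^n):=d_n(x^n,\hx^n)$.
We may assume that $\phi_k(x^n)>0$ for all $k\le m$, since otherwise (\ref{Ball}) is trivial.
For $k\le m$, let $W_{k,i}$ be the distribution on $\hcX$ whose density with respect to $q_k$ is
\[
\mathbf{1}\{d(x_i,\hx)\le T_k\}\,e^{-s_kd(x_i,\hx)}/\lambda_k(x_i).
\]
Let $W_{k,J}$ be the product of $W_{k+1,i}$ for $i\in J$ and $W_{k,i}$ for $i\notin J$, and let
\[
\pi_{k,J}:=\prod_{i\in J}\lambda_{k+1}(x_i)\prod_{i\notin J}\lambda_k(x_i).
\]
We write $W_k$ and $\pi_k$ when $J=\emptyset$.
Because $s_{k+1}>s_k$,
\begin{align}
\frac{\mathrm{d}W_{k,J}}{\mathrm{d}q_{k,J}}\le\frac{e^{-s_kZ}}{\pi_{k,J}}. \label{Dens}
\end{align}
In particular, $W_m(Z>t)\le e^{-s_mt}/\pi_m=e^{-2m/n}/\phi_m(x^n)\le1/2$.
Let $l\le m$ be the least index with $W_l(Z\le t)\ge1/2$.

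If $l=1$, then (\ref{Dens}) gives $q_{1,\emptyset}(\mathcal{B}(x^n))\ge\pi_1/2\ge\phi_1(x^n)/(2e)$.
Together with (\ref{Mix}), this implies (\ref{Ball}).

Now let $l\ge2$ and $k:=l-1$.
Put $a_i:=\ln\lambda_k(x_i)-\ln\lambda_{k+1}(x_i)$, and let $\bar a$ be the mean of these numbers.
Choose an index at which the partial sums of $a_i-\bar a$ are largest, and let $J_j$ consist of the $j$ positions that follow it cyclically, for $0\le j\le n$.
Then $\sum_{i\in J_j}a_i\le j\bar a$, and so
\begin{align}
\pi_{k,J_j}\ge\pi_k^{1-j/n}\pi_{k+1}^{j/n}\ge\min\{\pi_k,\pi_{k+1}\}. \label{Cyc}
\end{align}

Draw $V\sim W_k$ and $U\sim W_{k+1}$ independently.
Let $H_j$ be the word that agrees with $U$ on $J_j$ and with $V$ elsewhere.
Then $H_j\sim W_{k,J_j}$, $H_0=V$ and $H_n=U$.
By the choice of $l$, the event $Z(H_0)>t\ge Z(H_n)$ has probability at least $1/4$.
The step from $H_{j-1}$ to $H_j$ replaces one letter of $V$, so it lowers $Z$ by at most $T_k$.
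Hence, on this event, $t-T_k<Z(H_j)\le t$ for some $j\in\{1,\ldots,n\}$.
By the union bound, there is a fixed $j$ for which
\begin{align}
W_{k,J_j}(t-T_k<Z\le t)\ge\frac1{4n}. \label{Cross}
\end{align}
Therefore
\begin{align*}
\bar q(\mathcal{B}(x^n))
&\overset{(a)}{\ge}\frac{e^{-k/(2n)}}{8n^4}\,e^{s_k(t-T_k)}\,\pi_{k,J_j}\\
&\overset{(b)}{\ge}\frac{e^{-A}}{8n^4}\,e^{k/(2n)+s_knD}\min\{\pi_k,\pi_{k+1}\}\\
&\overset{(c)}{\ge}\frac{e^{-A}}{8e^2n^4}\min_{k'\in\{k,k+1\}}e^{k'/(2n)}\phi_{k'}(x^n),
\end{align*}
where $(a)$ combines (\ref{Mix}), (\ref{Dens}) and (\ref{Cross}),
$(b)$ uses (\ref{Cyc}) and $s_k(t-T_k)=s_knD+k/n-A$,
and $(c)$ uses $(s_{k+1}-s_k)nD=D/T\le1$.
Since $8e^2<60$, this proves (\ref{Ball}).
\end{IEEEproof}

Independent random guesses, as in \cite{Kuzuoka,CM}, turn this bound into a strategy.

\begin{lem}\label{LemMoment}
Let $r<\infty$.
If $\|1/\lambda_k(X)\|_\rho\le e^{r+s_kD}$ for all $k\ge1$, then
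\begin{align}
L_n(D+2T/n,\rho)\le nr+A+C_\rho\ln n.
\end{align}
\end{lem}

\begin{IEEEproof}
By independence, $\E[\phi_k(X^n)^{-\rho}]\le e^{\rho nr}$ for all $k$.
Markov's inequality gives $\PP[\phi_m(X^n)<2e^{-2m/n}]\to0$ as $m\to\infty$.
Thus Lemma \ref{LemBall} applies to almost every source word, and
\begin{align*}
\E\big[\bar q(\mathcal{B}(X^n))^{-\rho}\big]
\le(60n^4e^A)^\rho\sum_{k\ge1}e^{-\rho k/(2n)}\E[\phi_k(X^n)^{-\rho}]
\le\frac{2n}{\rho}\big(60n^4e^{A+nr}\big)^\rho .
\end{align*}
Draw the guesses independently from $\bar q$.
Given $X^n$, the number of guesses is geometric with parameter $\bar q(\mathcal{B}(X^n))$.
It is stochastically at most $(1+\xi)/\bar q(\mathcal{B}(X^n))$, where $\xi$ is a standard exponential variable.
Its conditional $\rho$-th moment is therefore at most $C_\rho\,\bar q(\mathcal{B}(X^n))^{-\rho}$.
By Fubini's theorem, some deterministic sequence of guesses does at least as well as the average.
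\end{IEEEproof}

\subsection{Proof of the Achievability Bounds (\ref{Ach1}) and (\ref{Ach2})}\label{PfAch}
By (\ref{Dual1}), the hypothesis of Lemma \ref{LemMoment} could be met for any $r>R_\rho(D)$ if $\lambda_k$ were not truncated.
It remains to show that the truncation costs only $O(1/n)$ per letter.
We may assume that the right-hand side of the bound being proved is finite.

\subsubsection{The general bound (\ref{Ach1})}
Put $\rho':=(1+\eta)\rho$, and take finite numbers $r>R_\rho(D)$ and $r'>R_{\rho'}(D)$.
Both are positive.
Set
\[
T:=\frac{4D}{\eta},\qquad A:=\frac{4r'+c\ln n}{\eta},
\]
where $c=c(\rho)$ is chosen below.
Fix $k$, and write $s:=s_k$, $\tau:=T_k$ and $v:=s\tau$.
Note that $v\ge A$.
For $m\ge0$, let $u_m:=(v+m)/\tau$, so that $u_m\ge s$.
By (\ref{Dual1}), there are distributions $p,p_0,p_1,\ldots$ on $\hcX$ with
\begin{align}
\|1/\Lambda_{s,p}(X)\|_\rho\le e^{r+sD},\qquad
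\|1/\Lambda_{u_m,p_m}(X)\|_{\rho'}\le e^{r'+u_mD}. \label{Choice}
\end{align}
We take
\begin{align*}
q_k:=\Big(1-\frac1n\Big)p+\frac1n\sum_{m\ge0}\frac{p_m}{(m+1)(m+2)}.
\end{align*}

Let $M(x)$ be the least $m\ge0$ with $\Lambda_{u_m,p_m}(x)\ge3ne^{-v-m}$, and $M(x):=\infty$ if there is none.
Then
\begin{align}
\PP[M(X)>m]\overset{(a)}{\le}\big(3ne^{r'+u_mD-v-m}\big)^{\rho'}
\overset{(b)}{\le}(3ne^{r'})^{2\rho}\,e^{-\rho(1+\eta/2)(v+m)}, \label{Tail}
\end{align}
where $(a)$ is Markov's inequality applied to (\ref{Choice}),
and $(b)$ uses $u_mD\le(v+m)\eta/4$ and $(1+\eta)(1-\eta/4)\ge1+\eta/2$.
In particular, $M(X)<\infty$ almost surely.

If $M(x)=m$, then
\begin{align*}
\int_{d(x,\hx)\le\tau}e^{-sd(x,\hx)}p_m(\mathrm{d}\hx)\ge\Lambda_{u_m,p_m}(x)-e^{-u_m\tau}\ge2ne^{-v-m}.
\end{align*}
Consequently,
\begin{align*}
\lambda_k(x)&\ge\Big(1-\frac1n\Big)\big(\Lambda_{s,p}(x)-e^{-v}\big)+e^{-v}\ge\Big(1-\frac1n\Big)\Lambda_{s,p}(x)&&\text{if }M(x)=0,\\
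\lambda_k(x)&\ge(m+3)^{-2}e^{-v-m-1}&&\text{if }M(x)=m+1.
\end{align*}
The second line, (\ref{Tail}) and $\eta\ge1/n$ give
\begin{align*}
\E\big[\lambda_k(X)^{-\rho}\mathbf{1}\{M(X)\ge1\}\big]
&\le e^\rho(3ne^{r'})^{2\rho}e^{-\rho\eta A/2}\sum_{m\ge0}(m+3)^{2\rho}e^{-\rho\eta m/2}\\
&\le C_\rho\,n^{4\rho+1-\rho c/2}.
\end{align*}
Choose $c$ so that the last expression is at most $1/n$ for all $n\ge2$.
Adding the contribution of $\{M(X)=0\}$, we obtain
\[
\E[\lambda_k(X)^{-\rho}]\le(1-1/n)^{-\rho}e^{\rho(r+sD)}+1/n\le e^{\rho(r+C_\rho/n+sD)}.
\]
This holds for every $k$.
Lemma \ref{LemMoment} now gives
\[
L_n\Big(D+\frac{8D}{n\eta},\rho\Big)\le nr+\frac{4r'+C_\rho\ln n}{\eta}.
\]
Letting $r\downarrow R_\rho(D)$ and $r'\downarrow R_{\rho'}(D)$ proves (\ref{Ach1}).

\subsubsection{The refinable case (\ref{Ach2})}
Here the truncation can be handled pointwise.

\begin{lem}\label{LemRef}
Let $d$ be $(\Delta,\kappa)$-refinable with $D\le\Delta$.
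Take $T:=2\Delta$ and $A:=c\ln n$, with a sufficiently large $c=c(\kappa)$.
For every $k$ and every distribution $p$ on $\hcX$, there is a choice of $q_k$ such that $\lambda_k\ge(1-1/n)\Lambda_{s_k,p}$ on $\cX$.
\end{lem}

\begin{IEEEproof}
Choose $c$ so that $e^{w/2}\ge n(2+2nw)^\kappa$ for all $n\ge2$ and $w\ge c\ln n$.
Let $q_k:=(1-1/n)p+(1/n)pK$, where $K$ is the kernel of Definition \ref{DefRef}.
Let $T_k<u<\infty$ and $w:=s_ku$.
Then $w>A$, $s_k(u-\Delta)\ge w/2$ and $u/\Delta\le2nw$.
Hence
\begin{align}
\frac1n\,e^{-s_k\Delta}(2+u/\Delta)^{-\kappa}\ge e^{-s_ku}. \label{Repair}
\end{align}
By (\ref{Repair}) and $\Delta\le T_k$, the term $(1/n)pK$ contributes to $\lambda_k(x)$ at least the integral of $e^{-s_kd(x,\cdot)}$ with respect to $p$ over $\{d(x,\cdot)>T_k\}$.
The term $(1-1/n)p$ contributes $1-1/n$ times the integral over the complementary set.
\end{IEEEproof}

Let $r>R_\rho(D)$.
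For each $k$, use (\ref{Dual1}) to choose $p$ with $\|1/\Lambda_{s_k,p}(X)\|_\rho\le e^{r+s_kD}$, and apply Lemma \ref{LemRef}.
The hypothesis of Lemma \ref{LemMoment} then holds with $r+2/n$ in place of $r$.
Letting $r\downarrow R_\rho(D)$ proves (\ref{Ach2}).

\subsection{Proof of the Converse Bound (\ref{Conv})}\label{PfConv}
Let $\mathcal{B}_D(x^n):=\{\hx^n:d_n(x^n,\hx^n)\le nD\}$.
We first show that every distribution $q$ on $\hcX^n$ satisfies
\begin{align}
\ln\big\|1/q(\mathcal{B}_D(X^n))\big\|_{\rho_-}\ge nR_{\rho_-}(D). \label{BallConv}
\end{align}
We may assume that the left-hand side is finite.
Fix $Q$, let $\tilde X^n\sim Q^n$, and draw $\hX^n$ from $q$ conditioned on $\mathcal{B}_D(\tilde X^n)$.
Then
\begin{align*}
nR(D,Q)\overset{(a)}{\le}I(\tilde X^n;\hX^n)
\overset{(b)}{\le}\E\big[-\ln q(\mathcal{B}_D(\tilde X^n))\big]
\overset{(c)}{\le}\frac n{\rho_-}\KL(Q\|P)+\ln\big\|1/q(\mathcal{B}_D(X^n))\big\|_{\rho_-},
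\end{align*}
where $(a)$ holds because the letters of $\tilde X^n$ are independent and $R(\cdot,Q)$ is convex,
$(b)$ bounds mutual information by the conditional relative entropy with respect to $q$,
and $(c)$ is (\ref{DV}) for $Q^n$ and $P^n$.
The supremum over $Q$ gives (\ref{BallConv}).

For a countably valued $V$, H\"older's inequality gives the well-known identity
\begin{align}
H_{\frac1{1+\rho}}(V)=\inf_q\ln\|1/q(V)\|_\rho, \label{Holder}
\end{align}
where $q$ ranges over probability mass functions.
If $\hX^n\in\mathcal{B}_D(X^n)$ almost surely, then $q(\hX^n)\le q(\mathcal{B}_D(X^n))$.
Thus (\ref{BallConv}) and (\ref{Holder}), the latter at order $\rho_-$, prove the second inequality in (\ref{Conv}).

For the first inequality, take a strategy with $N:=\|G(X^n)\|_\rho<\infty$.
The numbers
\[
\omega_j:=\frac\eta N\Big(1+\frac jN\Big)^{-1-\eta},\qquad j\ge1,
\]
have sum at most one, by comparison with an integral.
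Hence there is a mass function $q$ with $q(\hx^n(j))\ge\omega_j$ for all $j$.
Let $\hX^n:=\hx^n(G(X^n))$.
Then
\begin{align}
\E\big[q(\hX^n)^{-\rho_-}\big]\le\Big(\frac N\eta\Big)^{\rho_-}\E\Big[\Big(1+\frac{G(X^n)}N\Big)^{\rho}\Big]\le2^{\rho+1}\Big(\frac N\eta\Big)^{\rho_-}. \label{ListConv}
\end{align}
By (\ref{Holder}), $\mathbb{H}^D_{1/(1+\rho_-)}(X^n)\le\ln N+\ln(1/\eta)+2(1+1/\rho)\ln2$.
Taking the infimum over strategies completes the proof.

\subsection{Proof of Theorem \ref{ThAsym} and Corollary \ref{CorEuclid}}\label{PfAsym}
For (i), divide (\ref{Conv}) by $n$, let $n\to\infty$, and then let $\eta\downarrow0$, using left-continuity in $\rho$.

Under the hypothesis of (ii), the convex function $(D,1/\rho)\mapsto R_\rho(D)$ is finite in a neighborhood of the given point, and hence Lipschitz near it.
Taking $\eta=1/n$ in (\ref{Conv}) gives $L_n(D,\rho)\ge nR_\rho(D)-\ln n-O(1)$.
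Next, fix $\eta\in(0,1]$ with $(1+\eta)\rho<\rho'$, and apply (\ref{Ach1}) at the level $D/(1+8/(n\eta))=D-O(1/n)$.
For large $n$ this gives $L_n(D,\rho)\le nR_\rho(D)+O(\ln n)$.
The same argument gives $L_n(D,(1+1/n)\rho)\le nR_\rho(D)+O(\ln n)$.
Now (\ref{Conv}), with $(1+1/n)\rho$ in place of $\rho$ and $\eta=1/n$, yields the second expansion in (\ref{Asym}).

We turn to the corollary.
Write $H_Q$ for the Shannon entropy of $\lfloor X\rfloor$ under $Q$.
There is a constant $c$, independent of $Q$, such that
\[
R(D,Q)\le H_Q+c,\qquad H_Q\le R(D,Q)+c.
\]
For the first inequality, divide each unit cube into a fixed number of cells of diameter at most $D^{1/\theta}$, and reproduce $X$ by a fixed point of its cell.
For the second, suppose that $\E[|X-\hX|^\theta]\le D$.
The integer vector $V:=\lfloor X\rfloor-\lfloor\hX\rfloor$ then has a bounded moment of order $\theta$, and therefore bounded entropy.
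Moreover, $H_Q\le I(X;\hX)+H(V)$.

Next, $\sup_Q(H_Q-\KL(Q\|P)/\rho)=H_{1/(1+\rho)}(\lfloor X\rfloor)$.
The inequality ``$\le$'' follows from (\ref{DV}) and (\ref{Holder}).
For ``$\ge$'', restrict $P$ to finitely many cubes, and reweight the cubes in proportion to their probabilities raised to the power $1/(1+\rho)$.

Thus, if $H_{1/(1+\rho)}(\lfloor X\rfloor)=\infty$, then $R_\rho(D)=\infty$ and Theorem \ref{ThAsym}(i) applies.
Otherwise $R_\rho$ is finite and convex on $(0,\infty)$, and hence continuous.
Apply (\ref{Ach2}) with both the distortion level and $\Delta$ equal to $D/(1+4/n)$.
This gives $\limsup_nL_n(D,\rho)/n\le R_\rho(D)$, and Theorem \ref{ThAsym}(i) gives the matching lower bound.

\subsection{Proof of Remark \ref{RemSI}}\label{PfSI}
Regard $(x,y)$ as the source letter.
Replace each distribution on $\hcX$ by a kernel $q(\cdot|y)$, and each distribution on $\hcX^n$ by a kernel given $y^n$.
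Then (\ref{Leg}) holds for the conditional rate-distortion function.
The proof of Lemma \ref{LemDual} uses only that the functions $\Lambda_{s,q}$ take values in $[0,1]$ and are closed under countable mixtures, and this remains true.
Lemma \ref{LemBall} and Sec.\ \ref{PfAch} are unchanged.
In Lemma \ref{LemMoment}, represent the $j$-th guess as a measurable function of $y^n$ and an independent uniform variable, and then fix the uniform variables.
In the converse, use $I(\tilde X^n;\hX^n|\tilde Y^n)\ge\sum_iI(\tilde X_i;\hX_i|\tilde Y_i)$ for i.i.d.\ pairs, and combine (\ref{BallConv}) directly with (\ref{ListConv}).

\section{Extension: Guessing Allowing Errors}\label{Extension}
Suppose now that the guesser gives up after $e^{nR}$ guesses, where $R>0$.
The least error probability is
\begin{align}
\epsilon_n(R,D):=\inf\PP[G(X^n)>e^{nR}],
\end{align}
with the infimum over all strategies at distortion level $D$.
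This is also the least excess-distortion probability of a block code of rate $R$.
Marton's function \cite{Marton} is
\begin{align}
F(R,D):=\inf\{\KL(Q\|P):R(D,Q)>R\}\in[0,\infty].
\end{align}
It is non-decreasing in both arguments.
As a function into $[0,\infty]$, it is therefore continuous at almost every $(R,D)$.

\begin{theorem}\label{ThMarton}
Let $P$ be arbitrary, and let $d$ be $(\Delta,\kappa)$-refinable for some $\Delta\ge D$ and some $\kappa$.
If $F$ is continuous at $(R,D)$, then
\begin{align}
\lim_{n\to\infty}-\frac1n\ln\epsilon_n(R,D)=F(R,D). \label{MartonEq}
\end{align}
In particular, this applies to every bounded distortion measure and to every power of a norm on $\mathbb{R}^\ell$.
\end{theorem}

Unlike the Arikan-Merhav formula, (\ref{MartonEq}) can fail on an open set of parameters when $d$ is unrestricted.

\begin{theorem}\label{ThMartonFail}
Let $\cX=\hcX=\{1,2,\ldots\}$, $P(i)=6/(\pi i)^2$ and $d(i,j)=(\ln i)\mathbf{1}\{i\ne j\}$.
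For all $R,D\in[10,11]$,
\[
\limsup_{n\to\infty}-\frac1n\ln\epsilon_n(R,D)\le11<12\le F(R,D).
\]
\end{theorem}

Theorem \ref{ThMartonFail} is proved in Appendix \ref{AppEx}.

\begin{IEEEproof}[Proof of Theorem \ref{ThMarton}]
{\it Achievability.}
Let $0<R_0<R$, $0<D_0<D$ and $0<F_0<F(R_0,D_0)$.
We show that the lower limit in (\ref{MartonEq}) is at least $F_0$.

Fix $s>0$.
Since $\Phi_s$ is concave and $\KL(\cdot\|P)$ is convex, the function
\[
g(z):=\sup\{\Phi_s(Q):\KL(Q\|P)\le z\},\qquad z\ge0,
\]
is non-negative, non-decreasing and concave.
By (\ref{Leg}), $g(z)\le R_0+sD_0$ for $z<F(R_0,D_0)$.
Hence $g$ is finite everywhere and has a supergradient $\beta\ge0$ at $F_0$.
For all $Q$, this gives
\[
\Phi_s(Q)\le R_0+sD_0+\beta\big(\KL(Q\|P)-F_0\big).
\]
Define $\rho=\rho(s)$ by $1/\rho:=\beta+1/(2nF_0)$.
By Lemma \ref{LemDual},
\[
\Gamma_\rho(s)\le R_0+sD_0-\beta F_0<R_0+sD_0+\frac1n-\frac{F_0}\rho .
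\]
By Markov's inequality, there is therefore a distribution $p$ such that
\begin{align}
\PP\Big[\prod_{i=1}^n\Lambda_{s,p}(X_i)<e^{-n(R_0+sD_0)-1}\Big]\le e^{-nF_0}. \label{Chern}
\end{align}

Use the notation of Sec.\ \ref{SecBall} at level $D_0$, with $T$ and $A$ as in Lemma \ref{LemRef}.
For each $k$, apply that lemma to the distribution $p$ that (\ref{Chern}) provides for $s=s_k$.
Since $(1-1/n)^n\ge1/4$, we get
\[
\PP[\phi_k(X^n)<e^{-nR_0-3}]\le e^{-nF_0}.
\]
Let $m:=\lceil n(nR_0+4)/2\rceil$, so that $2e^{-2m/n}\le e^{-nR_0-3}$.
By Lemma \ref{LemBall}, outside an event of probability at most $me^{-nF_0}$,
\[
\bar q(\mathcal{B}(X^n))\ge e^{-nR_0-O(\ln n)}.
\]
For large $n$, the budget $nD_0+4\Delta$ is at most $nD$.
Drawing $\lfloor e^{nR}\rfloor$ guesses independently from $\bar q$ gives
\[
\epsilon_n(R,D)\le me^{-nF_0}+\exp\big(-e^{n(R-R_0)-O(\ln n)}\big).
\]
Hence the lower limit is at least $F_0$, and so it is at least $F(R_0,D_0)$.

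{\it Converse.}
This part holds for every $d$.
It follows Marton's change of measure, with a tilted-information bound as in \cite{KV}.
Let $D_1>D$, and let $Q$ satisfy $R(D_1,Q)>R$.
By (\ref{Leg2}), there are $s>0$ and $\gamma>0$ with $b:=R+sD+2\gamma<\Phi_s(Q)$.
Lemma \ref{LemVar} in Appendix \ref{AppDual}, applied with $\mu=Q$ and $\varphi=-\ln$, gives a function $h$, bounded and bounded away from zero, such that
\[
\E_Q[-\ln h(X)]>b,\qquad \E_Q\big[e^{-sd(X,\hx)}/h(X)\big]\le1+\gamma\quad\text{for all }\hx .
\]
By the law of large numbers, the set $S_n:=\{x^n:\prod_ih(x_i)\le e^{-nb}\}$ satisfies $Q^n(S_n)\to1$.
For every $\hx^n$, Markov's inequality gives
\[
Q^n\big(S_n\cap\{d_n(\cdot,\hx^n)\le nD\}\big)\le e^{n(sD-b)}(1+\gamma)^n\le e^{-n(R+\gamma)}.
\]
Thus $Q^n(G>e^{nR})\ge1-o(1)$, uniformly over strategies.
The data-processing inequality then gives
\[
n\KL(Q\|P)\ge(1-o(1))\ln\frac1{\epsilon_n(R,D)}-\ln2 .
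\]
Hence the upper limit in (\ref{MartonEq}) is at most $F(R,D_1)$.
Finally, let $R_0\uparrow R$, $D_0\uparrow D$ and $D_1\downarrow D$.
\end{IEEEproof}

\appendices
\section{Proof of Lemma \ref{LemDual}}\label{AppDual}
On a general alphabet an optimal $q$ need not exist.
The next lemma provides an approximate form of the usual optimality condition.

\begin{lem}\label{LemVar}
Let $\mu$ be a probability measure, and let $\mathcal{C}$ be a non-empty family of measurable functions with values in $[0,1]$ that is closed under countable mixtures.
Let $\varphi(z)=z^{-\rho}$ or $\varphi(z)=-\ln z$.
For every $b<\inf_{f\in\mathcal{C}}\E_\mu[\varphi(f)]$ and every $\gamma>0$, there is a measurable $h\le2$, bounded away from zero, such that
\begin{align}
\E_\mu[\varphi(h)]>b,\qquad
\E_\mu\big[|\varphi'(h)|\,g\big]\le(1+\gamma)\,\E_\mu\big[|\varphi'(h)|\,h\big]\quad\text{for all }g\in\mathcal{C}. \label{Var}
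\end{align}
\end{lem}

\begin{IEEEproof}
For $\varepsilon\in[0,1]$, let $v_\varepsilon:=\inf_{f\in\mathcal{C}}\E_\mu[\varphi(f+\varepsilon)]$, and let $v:=\lim_{\varepsilon\downarrow0}v_\varepsilon\le v_0$.
We first show that $v=v_0$, and we may assume that $v<\infty$.

Choose $f_i\in\mathcal{C}$ with $\E_\mu[\varphi(f_i+1/i)]\le v+1/i$.
By weak compactness in $L^2(\mu)$ and Mazur's lemma, there are finite convex combinations $g_i$ of $\{f_j:j\ge i\}$ that converge almost surely to a function $\bar g$.
Since $\varphi$ is convex and decreasing, $\E_\mu[\varphi(g_i+1/i)]\le v+1/i$.
Fatou's lemma gives $\E_\mu[\varphi(\bar g)]\le v$.
In particular, $\bar g>0$ almost surely, and $\varphi(c\bar g)$ is integrable for every $c\in(0,1]$.

The function $\bar g$ need not belong to $\mathcal{C}$, so we approximate it by a mixture.
Fix $\delta\in(0,1/2)$.
By dominated convergence, we can pass to a subsequence, relabeled $g_0,g_1,\ldots$, such that
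\[
\E_\mu\big[\varphi(\delta2^{-i-2}\bar g)\,\mathbf{1}\{g_i<(1-\delta)\bar g\}\big]\le\delta2^{-i}\qquad(i\ge0).
\]
Let $f:=(1-\delta)g_0+\delta\sum_{i\ge1}2^{-i}g_i\in\mathcal{C}$.
Almost surely there is a first index $j$ with $g_j\ge(1-\delta)\bar g$.
If $j=0$, then $f\ge(1-\delta)^2\bar g$.
If $j=i+1$, then $f\ge\delta2^{-i-2}\bar g$ and $g_i<(1-\delta)\bar g$.
As $\varphi\ge0$ on $(0,1]$, it follows that
\[
v_0\le\E_\mu[\varphi(f)]\le\E_\mu[\varphi((1-\delta)^2\bar g)]+2\delta .
\]
Letting $\delta\downarrow0$ gives $v_0\le v$.

Now fix $\varepsilon\in(0,1]$ with $v_\varepsilon>b$, and let $B$ be the maximum of $\varphi''$ on $[\varepsilon,2]$.
For $\vartheta\in(0,1)$, choose $f\in\mathcal{C}$ with $\E_\mu[\varphi(f+\varepsilon)]\le v_\varepsilon+\vartheta^2$, and put $h:=f+\varepsilon$.
Then $\E_\mu[\varphi(h)]>b$.
For $g\in\mathcal{C}$, the function $f+\vartheta(g-f)$ belongs to $\mathcal{C}$.
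Taylor's formula therefore gives
\[
-\vartheta^2\le\vartheta\,\E_\mu[\varphi'(h)(g-f)]+B\vartheta^2/2 .
\]
Since $\varphi'<0$ and $f\le h$, we obtain
\[
\E_\mu[|\varphi'(h)|g]\le\E_\mu[|\varphi'(h)|h]+\vartheta(1+B/2).
\]
Finally, $|\varphi'(h)|h\ge\rho2^{-\rho}$ for the first choice of $\varphi$, and $|\varphi'(h)|h=1$ for the second.
So (\ref{Var}) holds when $\vartheta$ is small enough.
\end{IEEEproof}

We now prove (\ref{Dual}).
The inequality ``$\ge$'' follows from (\ref{DV}) with $f=-\rho\ln\Lambda_{s,q}$.
For ``$\le$'', let $a<\Gamma_\rho(s)$.
Apply Lemma \ref{LemVar} to $\mathcal{C}=\{\Lambda_{s,q}\}_q$, with $\mu=P$, $\varphi(z)=z^{-\rho}$ and $b=e^{\rho a}$.
Let $Q$ have density $h^{-\rho}/\E[h(X)^{-\rho}]$ with respect to $P$.
Then $\E_Q[g/h]\le1+\gamma$ for all $g\in\mathcal{C}$.
By Jensen's inequality,
\begin{align*}
\Phi_s(Q)\ge\E_Q[-\ln h]-\gamma
=\frac1\rho\KL(Q\|P)+\frac1\rho\ln\E[h(X)^{-\rho}]-\gamma
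>\frac1\rho\KL(Q\|P)+a-\gamma .
\end{align*}
Let $a\uparrow\Gamma_\rho(s)$ and $\gamma\downarrow0$.

\section{Proofs of Theorems \ref{ThTight} and \ref{ThMartonFail}}\label{AppEx}
Both parts of Theorem \ref{ThTight} use the following observation.
Suppose that $P(i)=ci^{-1-\rho}$ for $i\ge1$.
Suppose also that, on an event of positive probability that is independent of $X_1$, a guess can succeed for $X_1\ge i_0$ only if its first letter equals $X_1$.
Let $\sigma(i)$ be the index of the first guess that starts with $i$.
The finite values of $\sigma$ are distinct, so rearrangement gives
\begin{align}
\sum_{i\ge i_0}P(i)\sigma(i)^\rho\ge c\sum_{i\ge i_0}i^{-1-\rho}(i-i_0+1)^\rho=\infty. \label{Inf}
\end{align}
Hence every strategy has an infinite $\rho$-th moment.

\subsection{Proof of Theorem \ref{ThTight}(i)}
Let $\cX=\hcX=\{1,2,\ldots\}$, $P(i)=ci^{-1-\rho}$ and $d(i,j)=\sqrt{\ln i}\;\mathbf{1}\{i\ne j\}$.
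A letter $i$ with $\sqrt{\ln i}>nD$ must be guessed exactly, so $L_n(D,\rho)=\infty$ by (\ref{Inf}).

For $s>0$, let $m:=\lceil e^{4s^2}\rceil$ and $S:=\sum_{i\le m}1/i$, and put $q(i):=1/(iS)$ for $i\le m$.
Then $\Lambda_{s,q}(i)\ge q(i)$ for $i\le m$, and $\Lambda_{s,q}(i)\ge e^{-s\sqrt{\ln i}}\ge i^{-1/2}$ for $i>m$.
Hence
\[
\E[\Lambda_{s,q}(X)^{-\rho}]\le cS^{1+\rho}+c\sum_{i\ge1}i^{-1-\rho/2}.
\]
Since $S=O(1+s^2)$, we get $\Gamma_\rho(s)=O(\ln(2+s))$.
By (\ref{Dual2}), $R_\rho(D)<\infty$ for every $D>0$.

\subsection{Proof of Theorem \ref{ThTight}(ii)}
Since $n\delta<1/\eta$, we can choose $D_0<D$ with $D_0(n+1/\eta)>n(1+\delta)D$.
Put $b:=D_0(1+1/\eta)$ and $\rho':=(1+\eta)\rho$.
Let $\cX=\{0,1,2,\ldots\}$ and $\hcX=\{1,2,\ldots\}$, with $P(0)=1/2$ and $P(i)=ci^{-1-\rho}$ for $i\ge1$.
Let $d(0,j)=D_0$, and let $d(i,j)=b\,\mathbf{1}\{i\ne j\}$ for $i\ge1$.

If $X_2=\cdots=X_n=0$ and $X_1\ge1$ is guessed wrongly, the distortion is $(n-1)D_0+b>n(1+\delta)D$.
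So $L_n((1+\delta)D,\rho)=\infty$ by (\ref{Inf}).

For $s>0$, let $m:=\lceil e^{sb}\rceil$, and let $q(i)$ be proportional to $P(i)^{1/(1+\rho')}$ on $\{1,\ldots,m\}$.
Use $\Lambda_{s,q}(i)\ge q(i)$ for $1\le i\le m$ and $\Lambda_{s,q}(i)\ge e^{-sb}$ for $i>m$.
This gives
\begin{align*}
\E[\Lambda_{s,q}(X)^{-\rho'}]\le e^{\rho'sD_0}+\Big(\sum_{i=1}^mP(i)^{\frac1{1+\rho'}}\Big)^{1+\rho'}+e^{\rho'sb}\sum_{i>m}P(i).
\end{align*}
The last two terms are $O(m^{\rho'-\rho})$, and $(\rho'-\rho)b=\rho'D_0$.
Thus $\Gamma_{\rho'}(s)\le sD_0+O(1)$ uniformly in $s$.
By (\ref{Dual2}), $R_{\rho'}(D)<\infty$.

\subsection{Proof of Theorem \ref{ThMartonFail}}
At most $e^{11n}$ integers occur as first letters of the first $e^{nR}$ guesses.
If $X_1>e^{11n}$ is not one of them, then all these guesses fail.
This event has probability at least $\PP[X_1>2e^{11n}+1]$, which is of order $e^{-11n}$.
This proves the first inequality.

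By monotonicity, it remains to show that $F(10,10)\ge12$.
Let $Q$ satisfy $\KL(Q\|P)<\infty$ and $R(10,Q)>10$.
Put $a:=\E_Q[\ln X]$, which is finite by (\ref{DV}).
Comparing $Q$ with the mass function proportional to $i^{-1.1}$ gives
\[
H(Q)\le1.1a+\ln11<1.1a+2.4 .
\]
We have $a>10$, since otherwise a constant reproduction would give $R(10,Q)=0$.
Consider the test channel that outputs the letter $1$ with probability $10/a$ and outputs $X$ otherwise.
Its mean distortion is at most $10$.
By convexity of mutual information,
\[
10<R(10,Q)\le(1-10/a)H(Q)\le1.1(a-10)+2.4 .
\]
Hence $a>16.9$, and $\KL(Q\|P)\ge2a-H(Q)\ge0.9a-2.4>12$.

\end{document}
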